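# Similarity-based Classification: Sharp Rates for Flip, Clip, Shift, and Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the worst-case error of the support vector machine (SVM) under the standard treatments of an indefinite similarity. We assume only that a bounded symmetric similarity separates the classes with margin $\gamma$, in a sense that needs no feature space. With $n$ training samples, and up to logarithmic factors, the unmodified SVM has error $1/(\gamma n)$ at a global optimum and $1/(\gamma^{3/2}n)$ at its worst stationary point. Spectrum clip and flip have error $1/(\gamma^{3/4}\sqrt n)$ when training and test similarities are modified together, and $1/(\gamma\sqrt n)$ with the usual linear transformation of test similarities. Spectrum shift has constant error. Thus every stationary point of the indefinite SVM learns, and each of these repairs makes the guarantee polynomially worse.

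## 1 Introduction

A similarity-based classifier sees its samples only through a function $\psi:\Omega\times\Omega\to\mathbb R$. It receives labels $y_i\in\{\pm1\}$ and the matrix $S$ of similarities among training samples $x_1,\dots,x_n$. It must label a test sample $x$ from the vector $s$ of similarities $\psi(x,x_i)$. Alignment scores, shape distances and human ratings typically give an $S$ that is not positive semidefinite (PSD). To use an SVM, one must either accept a stationary point of a nonconvex problem or first clip, flip or shift the spectrum [1–3].

Chen et al. [1] compared these modifications experimentally. They cautioned that the indefinite SVM has no learning guarantee, recommended clip, and introduced a linear transformation of test similarities whose optimality they left open. Existing theory does not decide among these options. Bounds in Kreĭn spaces [4–6] write $\psi$ as a difference of two PSD kernels and depend on their size, which can be arbitrarily large for bounded $\psi$. The theory of Balcan et al. [7] allows any bounded $\psi$, but uses the similarities as features.

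We make three contributions: (1) we prove that every stationary point of the indefinite SVM generalizes, with a sharp margin exponent of $3/2$; (2) we find the sharp rates for clip, flip and shift; and (3) we show that the linear transformation of [1] is not optimal. Section 2 defines the margin, and Section 3 describes the classifiers. Section 4 gives the bounds, and Section 5 lists some open questions. Table 1 collects the notation.

**Table 1: Key Notation**

| | | | |
|---|---|---|---|
| $z=(x,y)$ | labeled sample | $K$ | matrix used for training |
| $q(z,z')$ | $yy'\psi(x,x')$ | $F(z)$ | score: $y$ times the discriminant |
| $Q$ | matrix with entries $q(z_i,z_j)$ | $R$ | expected test error |
| $\gamma$ | margin | $\lvert Q\rvert$ | $(Q^2)^{1/2}$ |
| $\circ$ | entrywise product | $\lVert\cdot\rVert$ | Euclidean or operator norm |

## 2 Similarities with a Margin

Throughout, $\psi$ is symmetric with values in $[-1,1]$, and labeled samples are drawn i.i.d. from a distribution on a set $Z\subseteq\Omega\times\{\pm1\}$.

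**Definition 1 (Margin)** *The problem has margin $\gamma\in(0,1]$ if, for all $k$, all $z_1,\dots,z_k\in Z$ and all $a_1,\dots,a_k\ge0$,*

$$\sum_{i,j}a_ia_j\,q(z_i,z_j)\ \ge\ \gamma\Big(\sum_i a_i\Big)^2. \tag{1}$$

In words, within-class similarity outweighs between-class similarity in every subpopulation. In particular $Q$ is *copositive*: its quadratic form is nonnegative on nonnegative vectors. Haasdonk [8] studied this form as a pseudo-Euclidean squared distance between convex hulls.

A PSD kernel with geometric margin $\rho$ satisfies (1) with $\gamma=\rho^2$. The condition survives if within-class similarities are then raised and between-class similarities lowered by arbitrary amounts, as a human judge who recognizes the classes might do. Such changes resemble the monotone adversary of Feige and Kilian [9], and they can create many large negative eigenvalues.

The next proposition identifies (1) as a distribution-free form of the goodness condition in [7]. It is a quantitative version of a classical characterization of copositive matrices [10].

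**Proposition 1** *Condition (1) holds if and only if, for all $z_1,\dots,z_k\in Z$, there is a probability vector $a$ with $\sum_ja_jq(z_i,z_j)\ge\gamma$ for every $i$.*

All proofs are collected in the appendix.

By Proposition 1, $\ell_1$-margin theory [7, 11, 12] gives a classifier with error of order $1/(\gamma^2n)$, up to logarithms. For PSD kernels the SVM attains $1/(\gamma n)$ [13, 14]. No learner can improve on the latter order: $\lfloor1/\gamma\rfloor$ orthonormal points have margin $\gamma$ under every labeling, so the VC lower bound [15] applies.

## 3 Similarities as Kernels

As in the theoretical part of [1], we omit the intercept. Given a symmetric matrix $K$ and $C>0$, the SVM dual is

$$\underset{0\le\alpha_i\le C}{\text{maximize}}\quad D(\alpha)=\mathbf 1^T\alpha-\tfrac12\alpha^TK\alpha. \tag{2}$$

A feasible $\alpha$ is *stationary* if

$$(K\alpha)_i\ge1\ \text{ when }\alpha_i<C,\qquad (K\alpha)_i\le1\ \text{ when }\alpha_i>0. \tag{3}$$

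Since $Q=\operatorname{diag}(y)S\operatorname{diag}(y)$, modifying the spectrum of $S$ is equivalent to modifying that of $Q$. We therefore describe each method by its $K$ and its score $F$. Its error is $R=\Pr(F(z)\le0)$, taken over the training samples and an independent test sample $z$.

### 3.1 Indefinite Kernels

The unmodified SVM uses $K=Q$ and $F(z)=\sum_i\alpha_iq(z,z_i)$. Decomposition solvers converge to stationary points [16], which need not be global maximizers.

### 3.2 Spectrum Clip and Flip

Let $h(Q)=|Q|$ for flip and $h(Q)=(|Q|+Q)/2$ for clip. Chen et al. [1] describe two ways to treat training and test samples consistently.

The *joint treatment* applies $h$ to the matrix $Q'$ of the training samples and the test sample. It trains on the leading $n\times n$ block of $h(Q')$, and the test score is $\sum_{i\le n}h(Q')_{n+1,i}\,\alpha_i$. The corresponding discriminant does not depend on the test label.

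The *linear transformation* trains on $K=h(Q)=QP$. Here $P=\operatorname{sgn}(Q)$ for flip, and for clip $P$ projects onto the eigenvectors with nonnegative eigenvalues. The score is $F(z)=\sum_i(P\alpha)_iq(z,z_i)$. For flip this is also the Kreĭn-space SVM of Loosli et al. [17].

### 3.3 Spectrum Shift

Shift uses $K=Q+\max\{0,-\lambda_{\min}(Q)\}I$. Test similarities are unchanged, so $F(z)=\sum_i\alpha_iq(z,z_i)$.

## 4 Generalization Bounds

Table 2 summarizes the results. The first lower bound is the classical one from Section 2.

**Table 2: Worst-case Error with Margin $\gamma$**

| Method | Rate | Extra factor in the upper bound |
|---|---|---|
| Unmodified, global maximizer | $1/(\gamma n)$ | none |
| Unmodified, worst stationary point | $1/(\gamma^{3/2}n)$ | $\ln^2n$ |
| Clip or flip, joint treatment | $1/(\gamma^{3/4}\sqrt n)$ | none |
| Clip or flip, linear transformation | $1/(\gamma\sqrt n)$ | $\ln n$ |
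| Shift | $1$ | none |

### 4.1 Upper Bounds

**Theorem 1 (Generalization with an Indefinite Similarity)** *There is an absolute constant $c$ such that the following hold for every $n\ge2$ and every problem with margin $\gamma$.*

*(a) For the unmodified SVM with $C\ge1$, any choice of global maximizer has $R\le1/(\gamma n)$.*

*(b) For the unmodified SVM with $C\ge1$, any choice of stationary point has $R\le c\ln^2n/(\gamma^{3/2}n)$.*

*(c) Clip and flip with the joint treatment and $C=1$ have $R\le8/(\gamma^{3/4}\sqrt n)$.*

*(d) Clip and flip with the linear transformation and $C=1/(\sqrt n\ln n)$ have $R\le c\ln n/(\gamma\sqrt n)$.*

Parts (a) and (d) adapt standard leave-one-out and sparsification arguments. Parts (b) and (c) need a replacement for the inequality $(Qv)_i^2\le v^TQv$, which holds in the PSD case and fails otherwise. Copositivity appears to say nothing about vectors $v$ with mixed signs, but it recovers the inequality with a controlled remainder.

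**Lemma 1 (Copositive Cauchy–Schwarz Inequality)** *Let $Q$ be symmetric and copositive with entries in $[-1,1]$. Suppose that $\alpha\ge0$, $\lambda>0$ and an index $i$ satisfy $\alpha^TQ\alpha\le\lambda^2$ and $(Q\alpha)_i\le\lambda$. Then for every real vector $u$, with $v=\alpha\circ u$,*

$$(Qv)_i^2\ \le\ 4v^TQv+\sum_j\alpha_ju_j^2\big(2(Q\alpha)_j+6\lambda\big). \tag{4}$$

### 4.2 Lower Bounds

A single problem attains the last four rates in Table 2, and tuning $C$ does not help.

**Theorem 2 (Matching Lower Bounds)** *There are absolute constants $c_0,c_1>0$ with the following property. For every $\gamma\le1/480$ and $n\ge\gamma^{-c_0}$, there is a problem with margin $\gamma$ on a finite set such that, however $C$ is chosen from the training samples:*

*(a) some choice of local maximizer of the unmodified SVM has $R\ge c_1/(\gamma^{3/2}n)$;*

*(b) clip and flip with the joint treatment have $R\ge c_1/(\gamma^{3/4}\sqrt n)$;*

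*(c) clip and flip with the linear transformation have $R\ge c_1/(\gamma\sqrt n)$;*

*(d) shift has $R\ge1/200$.*

### 4.3 Flip, Clip, Shift, or None?

For problems with a margin, the best guarantee comes from leaving the spectrum alone. Up to logarithms, the rate of jointly applied clip or flip is the square root of the rate at the worst stationary point of the original problem.

The constructions show why. Clip and flip can raise a self-similarity to order $\sqrt n$. The SVM then fits a rare group of samples through their self-similarities and learns too little about the group. Shift can raise self-similarities to order $n$, so it can ignore even a group of constant probability.

The linear transformation has a further defect. It gives full weight to arbitrarily small eigenvalues, whose eigenvectors barely affect training scores but can dominate test scores. This costs a factor $\gamma^{-1/4}$ relative to the joint treatment. Consistency in the sense of [1] therefore does not imply optimality.

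For comparison, consider spectrum square, which is the linear SVM on similarity features. It uses $K=Q^2/n$ and $F(z)=\frac1n\sum_i(Q\alpha)_iq(z,z_i)$.

**Proposition 2** *With margin $\gamma$, $n\ge2$ and $C=1$, spectrum square has $R\le c\ln^2n/(\gamma\sqrt n)$ for an absolute constant $c$.*

Thus, up to logarithms, clip and flip with the linear transformation have no worst-case advantage over similarities as features.

## 5 Conclusions and Some Open Questions

Given a margin, the SVM does not need a PSD similarity in order to learn. Stopping at an arbitrary stationary point costs a factor $\gamma^{-1/2}$ in the worst case, up to logarithms. Restoring convexity by clip, flip or shift worsens the dependence on $n$.

These are worst-case results for separable problems, and the hard problem depends on $n$. They do not say that modification never helps: flip treats $\psi$ and $-\psi$ alike, so it can succeed where (1) fails. It remains to find the sharp rates under label noise, to remove the logarithms, and to determine the exponent of $\gamma$ for spectrum square. We also do not know whether a consistent transformation can match the joint treatment without retraining for each test sample.

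## Appendix

Write $B=1/\gamma$, and let $e_i$ be the $i$th coordinate vector. Every method in Section 3 has $K-Q$ PSD. By (1) and (3), its stationary points satisfy

$$\gamma\|\alpha\|_1^2\le\alpha^TQ\alpha\le\alpha^TK\alpha\le\|\alpha\|_1,\qquad\text{hence}\qquad\|\alpha\|_1\le B. \tag{5}$$

In particular, at most $B/C$ indices have $(K\alpha)_i<1$.

**Proof of Proposition 1:** Let $p$ minimize $p^TQp$ over probability vectors, with value $v$. Then $(Qp)_i\ge v$ for all $i$, with equality on the support of $p$. If (1) holds, take $a=p$. Conversely, apply the stated property to the support of $p$. The resulting $a$ gives $v=a^TQp\ge\gamma$. ■

**Proof of Lemma 1:** The case $v=0$ is trivial. Otherwise rescale $u$ so that $\sum_j\alpha_ju_j^2=1$ and $\beta=(Qv)_i\ge0$. Put $m=\sum_j\alpha_ju_j^2(Q\alpha)_j$ and $b_j=\alpha_j(1+\lambda u_j^2)$. Then

$$b^TQb\le2\lambda^2+2\lambda m,\qquad(Qb)_i\le2\lambda .$$

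The vectors $b\pm2\sqrt\lambda\,v$ have entries $\alpha_j(1\pm\sqrt\lambda\,u_j)^2\ge0$. Add the values of the quadratic form at $b+2\sqrt\lambda\,v$ and at $b-2\sqrt\lambda\,v+2\sqrt\lambda\,\beta e_i$. Copositivity gives

$$0\le4\lambda^2+4\lambda m+8\lambda\,v^TQv+8\lambda^{3/2}\beta-4\lambda\beta^2 .$$

Divide by $4\lambda$ and use $2\sqrt\lambda\,\beta\le2\lambda+\beta^2/2$ to obtain (4). ■

Parts (b) and (d) of Theorem 1 use the following standard double-sample bound.

**Lemma 2** *Suppose that $F(z_i)\ge1$ always holds for all but $t$ training samples. Suppose also that, for any further $z_{n+1},\dots,z_{2n}\in Z$, there is a linear combination $\tilde F$ of at most $k$ functions $q(\cdot,z_j)$ such that, for all $i\le2n$,*

$$F(z_i)\ge1\Rightarrow\tilde F(z_i)>\tfrac12,\qquad F(z_i)\le0\Rightarrow\tilde F(z_i)\le\tfrac12 .$$

*Then $R\le\big(2t+8k\ln(2n+1)\big)/n$.*

**Proof:** Draw $2n$ samples and condition on the unordered pairs $\{z_i,z_{n+i}\}$. For $k$ fixed functions, the sets $\{\tilde F\le\frac12\}$ have VC dimension at most $k$. By Sauer's lemma, at most $(2n+1)^{2k}$ subsets of the samples arise in all.

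For one such subset, let $U$ and $V$ count its members in the second and first halves. The pairs are ordered independently, and $e^{1/4}+e^{-1/2}<2$, so $\mathbf Ee^{(U-2V)/4}\le1$. Hence $\mathbf E\max(U-2V)\le8k\ln(2n+1)$. For the subset supplied by the hypothesis, $V\le t$ and $U$ is at least the number of errors in the second half. ■

We also use Maurey's sampling argument, as in [11]. Let $Q$ be the matrix of $2n$ samples. For any $w$ and $\varepsilon>0$, there is a $w'$ with

$$\|w'\|_1\le\|w\|_1,\qquad\|Q(w-w')\|_\infty<\varepsilon,\qquad|\operatorname{supp}w'|\le\big\lceil3\|w\|_1^2\varepsilon^{-2}\ln4n\big\rceil. \tag{6}$$

To obtain it, sample coordinates with probabilities proportional to $|w_j|$ and apply Hoeffding's inequality to each row.

**Proof of Theorem 1(a):** Consider (2) on $n+1$ samples, with maximizer $\alpha$ and value $V$. Let $V_i$ be the maximum subject to $\alpha_i=0$. Call $i$ *bad* if some maximizer of this restricted problem has nonpositive score at $z_i$.

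If $i$ is bad, adding $e_i$ to that maximizer shows that $V\ge V_i+\frac12$. If $\alpha_i<1$, then (3) gives

$$V_i\ge D(\alpha-\alpha_ie_i)\ge V-\alpha_i^2/2>V-\tfrac12 .$$

So bad indices have $\alpha_i\ge1$, and there are at most $B$ of them. By exchangeability, $R\le B/(n+1)$. ■

**Proof of Theorem 1(b):** Let $Q$ be the matrix of $2n$ samples, and extend $\alpha$ by zeros. By (3) and (5), $1\le\|\alpha\|_1\le B$. Put $\tau=\|\alpha\|_1^{-1/2}$ and $p=\tau^2\alpha$. Then $p$ is a probability vector, $(Qp)_j\le\tau^2\le\tau$ on its support, and $p^TQp\le\tau^2$. Call row $i$ *near* if $(Qp)_i\le\tau$, and *far* otherwise.

Work in $L_2(p)$. View each row $Q_i$ as an element of this space, and define the self-adjoint operator $(Tu)(j)=\langle Q_j,u\rangle_p$. For near rows, Lemma 1 gives

$$\langle Q_i,u\rangle_p^2\le4\langle u,(T+2\tau I)u\rangle_p .$$

Therefore $\Gamma=(T+3\tau I)^{-1}$ is positive definite with norm at most $1/\tau$. Taking $u=\Gamma Q_i$ gives $\langle Q_i,\Gamma Q_i\rangle_p\le4$, and thus $\|\Gamma Q_i\|_p^2\le4/\tau$. Set $r_i=3\tau\Gamma Q_i=Q_i-T\Gamma Q_i$. For near $i$ and $j\in\operatorname{supp}p$,

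$$Q_{ij}=\langle Q_i,\Gamma Q_j\rangle_p+r_i(j),\qquad|r_i(j)|\le5,\qquad\|r_i\|_p^2\le36\tau. \tag{7}$$

We now sample from $p$ and correct the sampling error in the first term of (7). Let $\hat p$ be the empirical distribution of $k=\lceil1200\tau^{-3}\ln16n\rceil$ draws from $p$, and let $u=\sum_j(\hat p_j-p_j)\Gamma Q_j$. Three estimates hold.

- Since $\mathbf E\|u\|_p^2\le4/(\tau k)$, we have $\|p\circ u\|_1\le\|u\|_p\le\tau/8$ with probability at least $3/4$.
- For a near row, (7) gives $\big(Q(\hat p-p\circ u-p)\big)_i=\sum_j(\hat p_j-p_j)r_i(j)$. By Bernstein's inequality, this exceeds $\tau^2/4$ in absolute value with probability at most $2e^{-k\tau^3/1200}\le1/(8n)$.
- For a far row, Hoeffding's inequality gives $(Q\hat p)_i\ge7\tau/8$ except with probability $e^{-k\tau^2/128}\le1/(8n)$.

Fix an outcome that is favorable in all these estimates. Apply (6) to $w=p\circ u$ with $\varepsilon=\tau^2/4$; the resulting $w'$ has at most $k$ nonzero entries. Let $\tilde F=\tau^{-2}Q(\hat p-w')$. On near rows, $|\tilde F-Q\alpha|<\frac12$. On far rows, $Q\alpha>1$ and $\tilde F\ge3/(4\tau)>\frac12$. Lemma 2 applies with $2k$ functions and $t\le B$, and $\tau^{-3}\le B^{3/2}$ completes the proof. ■

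**Proof of Theorem 1(c):** Let $Q$ be the matrix of $N=n+1$ samples, let $K=h(Q)$, and let $\alpha$ solve (2) on all of them.

We first recall the leave-one-out inequality of Jaakkola and Haussler [18]. Let $\alpha'$ be a solution subject to $\alpha'_i=0$, and put $\delta=\alpha-\alpha'$. Add the first-order conditions for moving $\alpha'$ toward $\alpha-\alpha_ie_i$ and for moving $\alpha$ toward $\alpha'+\alpha_ie_i$. The result is $\delta^TK\delta\le\alpha_i(K\delta)_i$. Since $(K\delta)_i^2\le K_{ii}\delta^TK\delta$, we get $(K\delta)_i\le\alpha_iK_{ii}$.

By (3), an error at $i$ therefore requires $\alpha_i=1$ or $\alpha_iK_{ii}\ge1$. The number of errors is at most $B+\sum_i\alpha_i|Q|_{ii}$.

Choose a symmetric orthogonal $U$ with $UQ=|Q|$, and let $u_i$ be its $i$th column. Put $v_i=\alpha\circ u_i$ and $m_i=\sum_j\alpha_jU_{ji}^2$. Then

$$\sum_i\alpha_i|Q|_{ii}=\sum_i(Qv_i)_i,\qquad\sum_im_i\le B .$$

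Let $\Theta_i$ be the right side of (4) for $u_i$ and $\lambda=\sqrt B$. By (5), some row has $(Q\alpha)_j\le1$, so Lemma 1 shows that $\Theta_i\ge0$. Orthogonality of $U$ gives

$$\sum_i\Theta_i=4\sum_j\alpha_j^2Q_{jj}+2\alpha^TQ\alpha+6\sqrt B\,\|\alpha\|_1\le12B^{3/2}.$$

For both clip and flip, (5) implies $\alpha^T|Q|\alpha\le2B$. Hence $\|Q\alpha\|^2\le2BN$ and $\|Q\alpha\|_1\le N\sqrt{2B}$.

Now apply Lemma 1 to row $i$ with $\lambda=\sqrt B+|(Q\alpha)_i|$, and sum over $i$:

$$\sum_i(Qv_i)_i\le\sum_i\Big(\sqrt{\Theta_i}+\sqrt{6|(Q\alpha)_i|\,m_i}\Big)\le\sqrt{12NB^{3/2}}+\sqrt{6\sqrt2\,NB^{3/2}}\le7B^{3/4}\sqrt N .$$

By exchangeability, $R\le B/N+7B^{3/4}/\sqrt N$. This proves the claim if $B^{3/2}\le N$, and otherwise the claim is trivial. ■

**Proof of Theorem 1(d):** The training scores are $QP\alpha=K\alpha$, so we may take $t=B/C$. The coefficients satisfy $\|P\alpha\|_1^2\le n\|\alpha\|^2\le nCB$. By Lemma 2 and (6) with $\varepsilon=\frac12$, the error is at most a constant times $B/(Cn)+CB\ln^2n+(\ln n)/n$. Substituting $C$ gives the result. ■

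**Proof of Proposition 2:** By (3), $\|Q\alpha\|^2\le n\|\alpha\|_1$. Thus $\gamma\|\alpha\|_1^2\le\|\alpha\|\,\|Q\alpha\|\le\sqrt n\,\|\alpha\|_1$. Both $t$ and $\|Q\alpha/n\|_1^2$ are therefore at most $\|\alpha\|_1\le B\sqrt n$. Apply Lemma 2 and (6). ■

The proof of Theorem 2 uses three published facts. For symmetric matrices $X\ne Y$, Kato [19] proved the first inequality below, and the second is standard [20]:

$$\big\||X|-|Y|\big\|\le\frac2\pi\|X-Y\|\Big(2+\ln\frac{\|X\|+\|Y\|}{\|X-Y\|}\Big),\qquad\big\||X|-|Y|\big\|_F\le\|X-Y\|_F. \tag{8}$$

The third is the matrix Chernoff bound [21]. If $v_1,\dots,v_k\in\{\pm1\}^d$ are i.i.d. with $\mathbf Ev_iv_i^T=I$, and $0<\varepsilon<1$, then $\|\frac1k\sum_iv_iv_i^T-I\|\le\varepsilon$ except with probability $2de^{-k\varepsilon^2/(3d)}$.

**Proof of Theorem 2:** Let $L\ge4$ be the largest power of two with $30L^2\le1/\gamma$, and put $g=L^{-2}$. In this proof, $O(a)$ denotes a quantity of size at most $L^ca$, and $o(a)$ one of size at most $L^cn^{-1/c}a$, for some absolute constant $c$. For vectors and matrices, size means $\|\cdot\|$. An event is *likely* if its probability is $1-o(1)$. Taking $c_0$ large makes every $o(1)$ term as small as needed.

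It suffices to specify a symmetric $q$, since we may assign labels arbitrarily and set $\psi=yy'q$. The problem has five parts, with $q=0$ between parts. Unlisted values of $q$ are zero, and a group's probability is divided equally among its points. The leftover probability goes to an isolated point with self-similarity 1.

By Cauchy–Schwarz, inverse margins add across parts. They will total at most $27/g+3\le1/\gamma$. For a given $C$, every method except shift treats the parts separately.

All Hadamard matrices $H$ below are of Sylvester type, with first row and column $\mathbf 1$. We also use the $L\times L$ matrix $\Lambda=I-(L^{-1}-L^{-2})\mathbf 1\mathbf 1^T$, which is PSD and satisfies $\Lambda\mathbf 1=\mathbf 1/L$. For $\mu\ge0$ with mean $\bar\mu$, put $\nu=(\mu^T\Lambda\mu)^{1/2}$. Then

$$\nu^2=\sum_j(\mu_j-\bar\mu)^2+\bar\mu^2,\qquad\max_j\mu_j\le\sqrt2\,\nu,\qquad\sum_j\mu_j\le L\nu. \tag{9}$$

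***Part I: small $C$.*** Take points $o$ and $r$ with probabilities $1/10$ and $L^2/(4\sqrt n)$. Set $q(o,o)=q(r,r)=g$ and $q(o,r)=-g/2$. This part is PSD with margin $g/4$, so clip and flip change nothing.

Let $a$ and $b$ be the total weights on $r$ and $o$, so that $F(r)=g(a-b/2)$. It is likely that $r$ occurs at most $L^2\sqrt n/3$ times and $o$ more than twice as often. Suppose so, and let $C<n^{-1/2}$. If every copy of $o$ has weight $C$, then $b>2a$. Otherwise $F(o)\ge1$, which gives $b\ge L^2>2a$. In both cases $F(r)<0$.

Thus $C<n^{-1/2}$ incurs error $L^2/(4\sqrt n)$, which is enough for (a)–(c). Parts II–IV treat all $C\ge n^{-1/2}$ simultaneously on likely events, so the bounds hold for a data-dependent $C$.

***Part II: local maximizers.*** Let $H$ have order $m=L^2/16$. For $j\le L$ and $l\le m$, take *landmarks* $(j,l,\pm)$ of total probability $1/10$, and *probes* $[j,l]$ of probability $1/(2n)$ each. Set $q=\Lambda_{jj'}$ between landmarks in blocks $j$ and $j'$, set $q=1$ between probes, and set

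$$q\big([j,l],(j,l',\pm)\big)=\pm H_{ll'}/2 .$$

With weight $\mu_j$ on landmark block $j$ and weight $\xi$ on the probes, (9) bounds the form below by $\nu^2-\sqrt2\nu\xi+\xi^2\ge0.29(\nu^2+\xi^2)$. The squared total weight is at most $(L^2+1)(\nu^2+\xi^2)$, so this part has margin $g/4$.

It is likely that every landmark occurs at least $6\sqrt n$ times. In block $j$, put $t_l=2$ if probe $[j,l]$ occurs in training and $t_l=-1$ otherwise. The vector $u=2H^Tt/m$ has $\|u\|\le4$ and $\|u\|_1\le L$. Give $(j,l,\pm)$ the weight

$$\max\{\pm u_l,0\}+\frac{L-\|u\|_1}{2m}\le6,$$

divided equally among its copies, and give the probes weight zero.

This $\alpha$ is feasible. Each block has weight $L$, so every landmark has score 1. Probe $[j,l]$ has score $(Hu)_l/2=t_l$. A feasible change $\delta$ that puts weight $\xi$ on training probes changes $D$ by at most $-\xi+\xi\|\delta\|_1$, because $\Lambda$ is PSD. Hence $\alpha$ is a local maximizer; complete it with global maximizers on the other parts.

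Each probe is unseen with probability at least $1/2$, and unseen probes are misclassified. The error is at least $(1-o(1))L^3/(64n)$, which proves (a).

***Part III: the joint treatment.*** Let $H$ have order at least $n^3$, and put $\sigma=\sqrt{n/(160L)}$. With $j\le L$ and $l$ indexing the rows of $H$, take:

- a point $o$ of probability $1/10$, with $\phi=1/L$;
- *rare* points $(j,l)$ of total probability $L^2\sigma/(10n)$, with $\phi=-1/(2L)$;
- *common* points $[j,l]$ of total probability $1/10$, with $\phi=1$.

Let $q(z,z')$ be $\phi(z)\phi(z')$, plus $\Lambda_{jj'}$ between $(j,l)$ and $(j',l')$, plus $H_{ll'}/4$ between $(j,l)$ and $[j,l']$.

Let $\mu_j$ be the weight on rare block $j$, and let $\xi$ be the common weight plus $1/L$ times the weight on $o$. By (9), the form is at least

$$(\xi-\bar\mu/2)^2+\nu^2-\xi\nu/\sqrt2\ \ge\ (\xi^2+\nu^2)/7 .$$

The total weight is at most $L(\xi+\nu)$, so this part has margin $g/14$.

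The rare points have probability of order $\gamma^{-3/4}/\sqrt n$. Condition on the test sample being rare, and denote its index by $*$. To prove (b), we show that it is likely misclassified for every $C\ge n^{-1/2}$. Below, $Q$ and $K=h(Q)$ include the test sample, and subscripts $r$ and $c$ select the rare and common coordinates.

*Step 1: approximating $K$.* We have $Q=\phi\phi^T+E$, where $E$ vanishes on copies of $o$ and equals $\begin{bmatrix}A&G\\G^T&0\end{bmatrix}$ on the rare and common samples. It is likely that each block has $(1+o(1))L\sigma/10$ rare samples, that their indices $l$ are distinct, and that no sample has $l=1$. For any fixed $\varepsilon>0$, it is also likely that

$$GG^T=\sigma^2I+o(n),\qquad G\mathbf 1=o(n),\qquad\|G^T\mathbf 1\|_\infty=o(\sqrt n),\qquad\|GG^T-\sigma^2I\|_F=O(n^{1+\varepsilon}).$$

The first two follow from the matrix Chernoff bound in each block, with the first row of $H$ adjoined. The third follows from Hoeffding's inequality. The fourth follows from Markov's inequality, since the matrix has $O(n)$ entries, each of mean square $O(n)$.

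Write $G=(GG^T)^{1/2}W$, where $WW^T=I$. Let $\Pi_1$ project onto the constant vectors on the rare samples, and set

$$A_0=\tfrac{\sigma}{10}\Pi_1+(I-\Pi_1)A(I-\Pi_1),\qquad E_0=\begin{bmatrix}A_0&\sigma W\\ \sigma W^T&0\end{bmatrix}.$$

The matrix $A_0$ is PSD with norm $O(\sqrt n)$. Every entry of $A\mathbf 1$ is $\sigma/10+o(\sqrt n)$, so $A-A_0$ has rank at most two and norm $o(\sqrt n)$. Hence $E-E_0$ has operator norm $o(\sqrt n)$ and Frobenius norm $O(n^{1/2+\varepsilon})$.

Moreover, $\|E_0\phi\|/\|\phi\|=o(\sqrt n)$. Compressing $E_0$ to $\phi^\perp$ therefore changes it by a matrix of rank at most two and norm $o(\sqrt n)$. After this compression, $h$ acts separately on $\phi\phi^T$ and the remainder. Applying (8) before and after compression gives

$$K=\phi\phi^T+h(E_0)+\Delta,\qquad\|\Delta\|=o(\sqrt n),\qquad\|\Delta\|_F=O(n^{1/2+\varepsilon}). \tag{10}$$

If $A_0v=\lambda v$, then $E_0$ acts on the pair $v,W^Tv$ as $\begin{bmatrix}\lambda&\sigma\\\sigma&0\end{bmatrix}$. Let $\kappa(\lambda)$ be the upper-left entry of $h$ applied to this matrix, so that the rare block of $h(E_0)$ is $\kappa(A_0)$. For flip, $\kappa(\lambda)=(\lambda^2+2\sigma^2)/\sqrt{\lambda^2+4\sigma^2}$. For clip, it is the average of this value and $\lambda$. In both cases, for $\lambda\ge0$,

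$$\kappa(\lambda)\ge\sigma/2,\qquad|\kappa(\lambda)-\kappa(0)|\le\lambda. \tag{11}$$

*Step 2: a restricted solution.* Solve (2) subject to $\alpha_c=0$ and $\alpha_*=0$, with equal weights on the copies of $o$. Write $F=K\alpha$ and $t=\phi^T\alpha$. By (5), each copy of $o$ has weight $O(1/n)<C$, so $F(o)\ge1$. By (5), (10) and (11), $\|\alpha\|=O(n^{-1/4})$, and thus $\Delta\alpha=o(n^{1/4})$.

Averaging over the copies of $o$ gives $F(o)=t/L+o(n^{-1/4})$. So $t>0$, which forces positive weight on $o$. It follows that $F(o)=1$, that $t=L+o(n^{-1/4})$, and that

$$F_r=-\tfrac12\mathbf 1+\kappa(A_0)\alpha_r+o(n^{1/4}).$$

Put $a=\min\{C,\,3/(2\kappa(\sigma/10))\}\le3/\sigma$. Let $\delta$ be $\alpha_r-a\mathbf 1$ with its test coordinate set to zero. Then

$$\mathbf 1-F_r=\big(\tfrac32-a\kappa(\sigma/10)\big)\mathbf 1-\kappa(A_0)\delta+o(n^{1/4}).$$

By (3), $\delta^T(\mathbf 1-F_r)\ge0$. The first term on the right has nonpositive inner product with $\delta$: either it vanishes, or it is positive and $a=C$. Thus $(\sigma/2)\|\delta\|^2\le o(n^{1/4})\|\delta\|$. Writing $\mathbf 1_r$ for the indicator of all rare samples, we conclude that

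$$\alpha=a\mathbf 1_r+o(n^{-1/4}). \tag{12}$$

*Step 3: the restriction $\alpha_c=0$ is harmless.* We have $F=Qw$ for some $w$. Since $F(o)=1$, this gives $F_c=L\mathbf 1+G^Tw_r$. On the other hand, (10) and (12) give $F_c=L\mathbf 1+a'G^T\mathbf 1+o(n^{1/4})$ for a scalar $a'=O(n^{-1/2})$.

All singular values of $G$ are $(1+o(1))\sigma$, so $w_r-a'\mathbf 1=o(n^{-1/4})$. The columns of $G$ have norm $O(n^{1/4})$, and $\|G^T\mathbf 1\|_\infty=o(\sqrt n)$. Every common score is therefore $L+o(1)>1$, and $\alpha$ solves the full training problem. Since $K$ is PSD, all solutions have the same $K\alpha$, including its test coordinate.

*Step 4: the test score.* The rare samples, including the test sample, are exchangeable. By (10) and Markov's inequality, it is likely that row $*$ of $\Delta$ has norm $O(n^{1/4+2\varepsilon})$ and that $(\Delta\mathbf 1_r)_*=o(\sqrt n)$. The error in (12) does not depend on $\varepsilon$. For small enough $\varepsilon$, we therefore have $(\Delta\alpha)_*=o(1)$, uniformly in $C$.

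The matrix $\kappa(A_0)-\kappa(0)I$ has norm $O(\sqrt n)$ and is constant on pairs of blocks, so its rows have norm $O(n^{1/4})$. Using $\alpha_*=0$, (11) and (12),

$$F_*=-\tfrac12+a\big(\kappa(\sigma/10)-\kappa(0)\big)+o(1)\le-\tfrac15+o(1)<0 .$$

This proves (b).

***Part IV: the linear transformation.*** Let $H$ have order $d$, the largest power of two at most $10^{-5}L^2\sqrt n$. Take:

- points $r$ and $o$ of probabilities $2L^2/\sqrt n$ and $1/10$;
- common points $c_1,\dots,c_d$ of total probability $1/10$;
- probes $p_2,\dots,p_d$ of probability $1/(2n)$ each.

Let $\theta=1$ at $r$ and $\theta=2$ elsewhere. Let $\chi$ indicate the common points and probes. Define $q_0(z,z')=g\theta(z)\theta(z')+\chi(z)\chi(z')/4$, plus $H_{ll'}/4$ between $p_l$ and $c_{l'}$.

Let $H_l$ be the function equal to $H_{ll'}$ at $c_{l'}$ and zero off the common points, and put $b=-\sum_{l\ge2}H_l$. With $\mathbf 1_r$ the indicator of $r$, set

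$$q=q_0+\eta\,(\mathbf 1_rb^T+b\mathbf 1_r^T).$$

For small $\eta>0$ all entries lie in $[g,1]$, so this part has margin $g$. There are finitely many training sets, so we may compute limits as $\eta\to0$ and then fix one sufficiently small $\eta$.

Identify functions with their vectors of training values. It is likely that the counts of $r$, $o$ and each $c_l$ are $1+o(1)$ times their means, and that there are at most $0.6d$ probe samples. Then the number $d'$ of unseen probes is at least $d/3$, and $H_1,\dots,H_d$ have Gram matrix $\frac n{10}(I+o(1))$. Let $n_r$ and $n_o$ be the counts of $r$ and $o$.

Write $Q_0=\Sigma+E$, where $\Sigma=g\theta\theta^T+\chi\chi^T/4$. Then $\|E\|\le\|E\|_F=O(n^{3/4})$, and both nonzero eigenvalues of $\Sigma$ are at least $n/O(1)$. Let $\Pi_-$ project onto the nonpositive eigenspace of $Q_0$. Since $Q_0\succeq E$, we have $\|\Pi_-\Sigma\|\le\|\Pi_-Q_0\|+\|E\|\le2\|E\|$. Consequently,

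$$\operatorname{sgn}(Q_0)v=v+o(\|v\|)\qquad\text{for }v\in\operatorname{span}(\theta,\chi). \tag{13}$$

A vector $v$ lies in $\ker Q_0$ exactly when $\theta^Tv=\chi^Tv=0$ and $Ev=0$. This follows by inspecting the row of $r$, then the common rows (using independence of the $H_l$), and then the probe rows. Thus the range of $Q_0$ is spanned by $\mathbf 1_r+2\mathbf 1_o$, by $H_1$, and by $\mathbf 1_{p_l}$ and $H_l$ for the seen probes.

Let $\Pi$ project onto $\ker Q_0$, and let $\hat r$ and $\hat b$ be the unit vectors along $\Pi\mathbf 1_r$ and $\Pi b$. They have disjoint supports. The compression of $Q-Q_0$ to $\ker Q_0$ is a positive multiple of $\hat r\hat b^T+\hat b\hat r^T$, and $Q$ vanishes on the rest of $\ker Q_0$. First-order eigenvalue perturbation shows that $\mathbf 1_r$ is in the range of $Q$ for small $\eta$, and that

$$\operatorname{sgn}(Q)\to\operatorname{sgn}(Q_0)+\hat r\hat b^T+\hat b\hat r^T. \tag{14}$$

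Let $v=\mathbf 1_r/n_r$. Then $\hat b^Tv=0$ and $\hat r^Tv=(1+o(1))n_r^{-1/2}$. The vector $(I-\Pi)v=(\mathbf 1_r+2\mathbf 1_o)/(n_r+4n_o)$ lies in $\operatorname{span}(\theta,\chi)$ and has norm $O(n^{-1/2})$.

For any point $z$ of this part, the vector $q_z=(q_0(z,z_i))_i$ has norm at most $\sqrt n$ and is orthogonal to $\Pi v$. By (13) and (14), the weights $v$ give $z$ the score

$$g\theta(z)+\omega(1+o(1))\,n_r^{-1/2}\,q_z^T\hat b+o(1), \tag{15}$$

where $\omega=1$ for flip and $\omega=\frac12$ for clip.

For training points, $q_z^T\hat b=0$. Hence a multiple $\alpha=(1+o(1))L^2v$ gives score 1 to $r$ and score $2+o(1)$ to all other training points. Its nonzero entries are $(1+o(1))/(2\sqrt n)<C$, so it solves (2). Any other solution has the same training scores. It therefore only redistributes weight among the copies of $r$, which leaves the classifier unchanged.

For an unseen probe, $q_{p_l}^T\hat b=H_l^T\hat b/4$. The Gram matrix of the $H_l$ gives

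$$\sum_{l\text{ unseen}}H_l^T\hat b=-\|\Pi b\|=-(1+o(1))\sqrt{nd'/10},\qquad\sum_{l\text{ unseen}}(H_l^T\hat b)^2\le(1+o(1))\,n/10 .$$

By Chebyshev's inequality, all but an $o(1)$ fraction of unseen probes have $H_l^T\hat b\le-\frac12\sqrt{n/(10d)}$. By (15), their scores are at most

$$2-\frac1{16}\sqrt{\frac{L^2\sqrt n}{20d}}+o(1)<0 .$$

These probes have total probability at least $d/(7n)$, which is of order $1/(\gamma\sqrt n)$. This proves (c).

***Part V: shift.*** Take two points of probability $1/10$ each, with matrix $\begin{bmatrix}1/2&1\\1&1/2\end{bmatrix}$ and margin $1/2$. They make it likely that the shift $\zeta$ is at least $n/21$. Add a separate copy of Part I in which $o$ and $r$ have probabilities $1/10$ and $1/100$.

On this copy, (3) gives $\alpha_i=\min\{C,\max\{0,1-F(z_i)\}/\zeta\}$. If $M$ is the largest absolute score there, then

$$M\le g\,(0.11+o(1))\,n\,(1+M)/\zeta\le0.15(1+M).$$

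So $M<1/3$, and all weights on the copy are within a factor of two of one another. The total weights on $r$ and $o$ then satisfy $a\le(0.2+o(1))b$. Hence $F(r)=g(a-b/2)<0$ for every $C$, which proves (d). ■
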